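# Mixture Tests for the Elicitation of Statistical Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistic can be elicited with strict incentives only if it can be elicited on the mixtures of any $k$ given distributions. This paper determines for which $k$ that necessary condition is sufficient. The setting is any convex class of distributions on which bounded affine functions are expectations of bounded random variables. It includes finite state spaces and the usual classes of densities. For a statistic with $m\ge 3$ values whose level sets are closed and not nested, $k=m-1$ suffices, however many states there are. For $m\ge4$, no smaller $k$ does. For continuous statistics on separable classes, with values in a Hausdorff space, there is a dichotomy. If that space contains no topological disc, convexity of the level sets suffices, and so does $k=2$. If it contains a disc, no fixed $k$ suffices, even on finite state spaces.

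## 1 Introduction

Suppose a decision maker wants to buy from a forecaster the value of one statistic of an unknown distribution. She can make the payment depend on the prediction and on one draw from the distribution. The payment scheme is a *strictly proper scoring rule* if the predictions that maximize the expected payment are exactly the true ones.

Lambert (2012), building on Lambert et al. (2008) and Lambert and Shoham (2009), gives two characterizations of the statistics that have such a rule. A statistic with finitely many values, on a finite state space, has one if and only if its level sets form a power diagram (his Theorem 1). A continuous, nowhere locally constant, real-valued statistic of continuous positive densities has one if and only if its level sets are convex (his Theorem 5). The two criteria differ in kind. Convexity is checked on two distributions at a time, whereas the power diagram condition bears on the whole simplex at once.

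I ask how many distributions must be examined at a time. Say that a statistic passes the *mixture test of order $k$* if it can be elicited whenever the distribution is known to be a mixture of $k$ given distributions. The payments may be chosen afresh for each $k$-tuple. I work with convex classes of distributions on which every bounded affine function is the expectation of a bounded random variable. Both of Lambert's settings are of this type.

Consider first a statistic with $m\ge3$ values and closed level sets, none contained in another. I show that a bounded strictly proper scoring rule exists if and only if the statistic passes the test of order $m-1$. The power diagram characterization thus extends to infinite state spaces, and it only ever has to be checked in dimension $m-2$. The order $m-1$ is optimal for every $m\ge4$.

Consider next the continuous statistics on a separable class, with values in a Hausdorff space. I show that convexity of the level sets characterizes elicitability exactly when that space contains no topological disc. The real line is one such space, and so are circles, trees and networks. The statistic may be constant on open sets. Once the space contains a disc, the mixture test of any fixed order is insufficient.

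The study of scoring rules for partial information goes back to Savage (1971) and Osband (1985), to whom the necessity of convex level sets is due. Steinwart et al. (2014) prove its sufficiency for continuous real-valued statistics of bounded densities, again under a local nonconstancy condition. Frongillo and Kash (2015) show that convexity is insufficient for vector-valued statistics, and Frongillo et al. (2016) pose the general characterization as an open problem. Fissler et al. (2021) strengthen convexity to a necessary condition for set-valued statistics that still involves two distributions. Frongillo and Kash (2021) characterize arbitrary elicitable statistics by the existence of a convex function, on the whole domain, with suitable subgradients.

A second literature concerns the recognition of power diagrams in finite dimension. Aurenhammer (1987), Rybnikov (1999) and Borgwardt and Frongillo (2019) reduce that problem to linear conditions on the boundaries between adjacent cells. I use this reduction. Those conditions involve all the boundaries together, and to my knowledge the number of distributions needed to exhibit a violation had not been determined. Closest in spirit is the theorem of Saks and Yu (2005), by which a condition on pairs of types suffices to implement a given finite-valued allocation rule on a convex domain. Here only the partition is given, and pairs do not suffice.

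Section 2 sets up the model. Section 3 treats statistics with finitely many values, and Section 4 treats continuous statistics. Section 5 concludes. Proofs that are only outlined in the text are given in full in the Appendix.

## 2 Model

**Distributions.** Let $\Omega$ be a measurable space of states. Let $\Delta\Omega$ be a nonempty convex set of probability distributions on $\Omega$, with the total variation metric. For densities, this is the $L^1$ metric. Call $\Delta\Omega$ *admissible* if every bounded affine function on it has the form $p\mapsto\int f\,\mathrm dp$ with $f$ bounded and measurable. The following classes are admissible:

- any convex set of distributions on a finite state space;
- all densities, or all bounded densities, with respect to a $\sigma$-finite measure;
- all continuous, strictly positive densities with respect to a finite measure on a compact metric space, as in Lambert (2012).

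The first case is linear algebra. In the other cases, extend a bounded affine function $a$ linearly to the span of $\Delta\Omega$. Write $f=f_+-f_-$ in the second case, and $f=(f_++\epsilon)-(f_-+\epsilon)$ with $\epsilon\downarrow0$ in the third. This gives $|a(f)|\le \|f\|_1\sup_{\Delta\Omega}|a|$. The Hahn–Banach theorem and the duality between $L^1$ and $L^\infty$ then apply.

**Statistics.** Following Lambert (2012), a *statistic* is a pair $(\Theta,F)$. The *level set* $F(\theta)\subseteq\Delta\Omega$ consists of the distributions under which the value $\theta\in\Theta$ is true. As in that paper, I assume throughout that the level sets are nonempty, that they cover $\Delta\Omega$, and that none is contained in another. They may overlap.

**Scoring rules.** A *scoring rule* is a function $S:\Theta\times\Omega\to\mathbb R$ whose expectations $S(\theta,p)=\int S(\theta,\omega)\,\mathrm dp(\omega)$ exist and are finite. It is *strictly proper* if, for all $\theta$,

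$$F(\theta)=\{p\in\Delta\Omega : S(\theta,p)\ge S(\theta',p)\text{ for all }\theta'\in\Theta\}.$$

**Mixture tests.** Let $\Lambda_k$ be the simplex of probability vectors in $\mathbb R^k$. Given $p_1,\dots,p_k\in\Delta\Omega$, write $\pi(\lambda)=\sum_i\lambda_ip_i$ for $\lambda\in\Lambda_k$.

**Definition 1.** A statistic *passes the test at* $(p_1,\dots,p_k)$ if there are affine functions $g_\theta$ on $\Lambda_k$, one for each value $\theta$ that is true under some $\pi(\lambda)$, such that

$$\pi^{-1}(F(\theta))=\{\lambda: g_\theta(\lambda)\ge g_{\theta'}(\lambda)\text{ for all }\theta'\}.$$

It *passes the mixture test of order $k$* if it passes the test at every $k$-tuple.

For a finite statistic, the test at one $k$-tuple asks that the induced level sets form a power diagram. It is Lambert's Voronoi test in a world with $k$ states.

A strictly proper rule $S$ gives $g_\theta=S(\theta,\pi(\cdot))$, so every mixture test is necessary. Passing a test implies passing those of lower order. Passing the test of order 2 implies that the level sets are convex.

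## 3 Statistics with Finitely Many Values

### 3.1 Existence of Strictly Proper Scoring Rules

The first result says that the order of the test is governed by the number of values alone.

**Theorem 1.** *Let $\Delta\Omega$ be admissible, and let $(\Theta,F)$ be a statistic with a finite number $m\ge2$ of values. A bounded strictly proper scoring rule exists if and only if the level sets are closed and the statistic passes the mixture test of order $\max\{2,m-1\}$. When $\Omega$ is finite, the closedness condition can be omitted.*

For instance, suppose a question has five possible answers, has closed level sets, and cannot be elicited. Then there are four distributions such that it cannot be elicited even from a forecaster whose belief is known to be a mixture of those four. This holds for states of any dimension.

*Proof intuition for Theorem 1.* On a large enough polytope of distributions, the test of order 2 makes the level sets polytopes that meet face to face. Across the wall between two of them, the difference in expected scores must be a positive multiple of the equation of the wall. The problem is to choose these multiples, or *weights*, compatibly.

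If this is impossible, take a region, as simple as possible, on which it is still impossible. Choose one point on each minimal face in the region so that their convex hull is minimal. Each vertex of the hull yields a system of weights that fails at that vertex only. These systems are linearly independent, because a linear relation would allow them to be combined into a full solution. But a system of weights is determined by $m-1$ score differences, so the hull has at most $m-1$ vertices.

The hull may be too thin to cross the faces it touches. A finer count shows that, in that case, enough of the $m-1$ points are left over to thicken it. $\square$

### 3.2 Optimality of the Order

**Theorem 2.** *For every $m\ge4$ there is a statistic with $m$ values and closed convex level sets, defined on all distributions over $m-1$ states, that passes the mixture test of order $m-2$ and has no strictly proper scoring rule.*

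The example adapts the twisted ring behind the classical non-regular subdivisions (see De Loera et al., 2010).

*Proof of Theorem 2.* Let $n=m-1$ and index the states modulo $n$. Put $a_i(p)=p(i)+p(i+1)-\frac45$. The values are the indices $i$ and an extra value $*$, with

$$F(*)=\{a_j\le0\text{ for all }j\},\qquad F(i)=\{a_i\ge0,\ a_i\ge2a_{i+1},\ 2a_i\ge a_{i-1}\}.$$

Let $A(p)=\{i:a_i(p)\ge0\}$. Two disjoint pairs of states cannot both have mass at least $\frac45$. When $n=3$, the three pairs cannot all have that mass. So $A(p)$ is empty, a singleton, or a pair $\{i,i+1\}$. In the last case $p(i+1)\ge\frac35$.

Inspection of these three cases shows that the level sets cover the simplex. It also gives the following fact.

(†) *Let all $w_j>0$, with $w_{i+1}=2w_i$ if $A(p)=\{i,i+1\}$. Give score $0$ to $*$ and score $w_ja_j(p)$ to $j$. Then the values with the highest score are exactly the values true under $p$.*

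No level set contains another. Indeed, $*$ alone is true under the uniform distribution, and $i$ alone is true when $p(i)=p(i+1)=\frac12$.

Take any $n-1$ distributions. Suppose that for every $j$ some mixture of them had $p(j)>\frac12$. These $n$ mixtures would be linearly independent by diagonal dominance, which is impossible. So, for some $j$, no mixture has $A(p)=\{j-1,j\}$. By (†), the weights $w_{j+r}=2^r$ for $0\le r<n$ show that the test is passed.

Now suppose $S$ is strictly proper. Consider the distribution with $p(i)=p(i+1)=\frac25$ and the remaining mass spread evenly. Near it, both $i$ and $*$ are true on the hyperplane $\{a_i=0\}$, and only $i$ is true where $a_i>0$. Hence $S(i,\cdot)-S(*,\cdot)=w_ia_i$ with $w_i>0$.

When $p(i)=\frac1{10}$ and $p(i+1)=\frac9{10}$, we have $a_i=\frac15$ and $a_{i+1}=\frac1{10}$, so $i$ and $i+1$ are both true. Therefore $w_{i+1}=2w_i$ for every $i$ modulo $n$, a contradiction. $\square$

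Lambert (2012) suggests that two-dimensional pictures are usually a good guide to elicitability. Theorems 1 and 2 delimit that advice. For closed level sets, checking all triangles of distributions is conclusive for statistics with at most four values, and for no larger number of values.

## 4 Continuous Statistics

Let $T$ be a Hausdorff space. A *continuous statistic with values in $T$* is a continuous map $\Gamma:\Delta\Omega\to T$. Its value set is $\Theta=\Gamma(\Delta\Omega)$, and its level sets are $F(\theta)=\Gamma^{-1}(\theta)$. Say that $T$ *contains a disc* if one of its subsets is homeomorphic to the closed unit disc of $\mathbb R^2$.

**Theorem 3.** *For a Hausdorff space $T$, the following are equivalent.*

1. *$T$ contains no disc.*
2. *On every admissible and separable $\Delta\Omega$, a continuous statistic with values in $T$ has a bounded strictly proper scoring rule if and only if its level sets are convex.*
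3. *There is an integer $k\ge2$ such that, on the full simplex of every finite state space, every continuous statistic with values in $T$ that passes the mixture test of order $k$ has a strictly proper scoring rule.*

Lambert's class of densities is admissible and separable. Taking $T=\mathbb R$ therefore recovers the equivalence of convexity and elicitability in his Theorem 5, without the assumption that the statistic is nowhere locally constant.

The theorem also covers directions on a circle, locations on a road network, and values in any metric space of topological dimension one. For a simple case, take at least three states. Let the forecaster name the state whose probability exceeds one half, along with that probability, or else declare that there is none. This statistic is continuous with values in a star. It is constant on an open set, and its range cannot be embedded in the line.

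*Proof intuition for Theorem 3.* Restrict the statistic to a triangle of distributions. If some level set missed the boundary of the triangle, the nearby values would fill a disc. So every level set meets the boundary. It follows that a level set which meets one side meets a second side.

As a result, any two distributions with different values are separated by a half-space that is a union of level sets. Each such half-space defines a bet that the forecaster wants to take when the true distribution lies in it. A weighted sum of countably many of these bets is strictly proper. The converse comes from the next proposition. $\square$

**Proposition 1.** *For every $n\ge3$ there is a continuous statistic with values in a closed disc and convex level sets, defined on all distributions over $n$ states, that passes the mixture test of order $n-1$ and has no strictly proper scoring rule.*

The statistic is the mean of a planar random vector, except that each of $n$ disjoint segments of the plane counts as a single value. The segments form a twisted ring, and the obstruction disappears when the ring is cut at any one of its corners.

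## 5 Concluding Remarks

Mixture tests place the convexity test and the Voronoi test on one scale. Under the assumptions above, the exact order is $m-1$ for statistics with $m\ge4$ values. For continuous statistics, order 2 suffices if the value space contains no disc, and no finite order suffices otherwise.

The results concern existence. I do not describe all the strictly proper rules in these wider settings, and the rules built for Theorem 3 need not be continuous in the prediction. Proposition 1 also limits what can be hoped for with vector-valued statistics. No characterization of the continuous elicitable ones can consist of conditions on the mixtures of a bounded number of distributions.

# Appendix

## A Proofs of Section 3

Write $\Theta=\{1,\dots,m\}$. For each ordered pair $i\ne j$, fix $p_{ij}\in F(i)\setminus F(j)$. Let $\mathcal Q$ be the family of polytopes $Q\subseteq\Delta\Omega$ that contain all the $p_{ij}$. For $Q\in\mathcal Q$, identify the affine hull $\operatorname{aff}Q$ with $\mathbb R^d$, and call $C_i=F(i)\cap Q$ a *cell*. Throughout this appendix, the statistic is assumed to pass the test of order 2.

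**Lemma 1.** *The cells are $d$-dimensional polytopes with disjoint interiors. Any two of them meet in a common face, possibly empty.*

*Proof.* The test of order 2 implies that each level set meets each segment in a closed convex set. So $C_i$ is convex. It is also closed, because any point of its closure is the endpoint of a segment whose other points lie in $C_i$.

The test also gives the following property:

$$\text{if } p,q\in F(i)\text{ and the open segment }(p,q)\text{ meets }F(j),\text{ then }p,q\in F(j).\tag{1}$$

Indeed, $g_i-g_j$ is affine and nonnegative on the segment, and it vanishes at an interior point.

The $d$-dimensional cells cover $Q$, since they are closed and the other cells are nowhere dense. By (1), if a relative interior point of $C_i$ lies in $C_j$, then $C_i\subseteq C_j$. The presence of $p_{ij}$ then forces $i=j$. Hence all cells are $d$-dimensional, with disjoint interiors.

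Separate $C_i$ from each other cell by a closed half-space containing $C_i$. The intersection of $Q$ with these half-spaces is a polytope whose interior meets no other cell, so it equals $C_i$. Finally, (1) says that $C_i\cap C_j$ is a face of $C_i$. $\square$

From now on, a *face* is a face of a cell that meets $\operatorname{int}Q$. Cells count as faces. Let $I(f)=\{i:f\subseteq C_i\}$. A *wall* is a face of codimension one. A wall lies in exactly two cells $i,j$ and is denoted $ij$. Fix nonzero affine functions $\ell_{ij}=-\ell_{ji}$ that vanish on the wall, with $\ell_{ij}\ge0$ on $C_i$.

I use the following standard facts on polytopal subdivisions (see Ziegler, 1995; De Loera et al., 2010).

- Each point of $\operatorname{int}Q$ lies in the relative interior of exactly one face $f$. Any face containing that point contains $f$.
- Near that point, the subdivision is the product of $\operatorname{aff}f$ with a complete fan of pointed cones in $\mathbb R^c$, where $c$ is the codimension of $f$. The cones correspond to the faces containing $f$.
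- The face $f$ is the intersection of the cells in $I(f)$. These cells are connected through walls containing $f$. When $c=2$, they form a cycle of length at least three.
- All $m$ cells are connected through walls.

Let $U\subseteq\operatorname{int}Q$ be nonempty, open and convex. A *face of $U$* is a face that meets $U$. It is *minimal* if it contains no other face of $U$. The relative boundary of a minimal face $\tau$ misses $U$, so

$$\tau\cap U=\operatorname{aff}\tau\cap U\subseteq\operatorname{relint}\tau .$$

Distinct minimal faces have no common point in $U$.

Call $U$ *solvable* if there are affine functions $s_1,\dots,s_m$ and weights $w_{ij}=w_{ji}>0$ such that

$$s_i-s_j=w_{ij}\,\ell_{ij}\tag{2}$$

for every wall $ij$ of $U$. Call weights *consistent at $\tau$* if some affine functions $s_i$, $i\in I(\tau)$, satisfy (2) for every wall containing $\tau$.

The next lemma is a form of the known lifting criterion (Aurenhammer, 1987; Rybnikov, 1999; Borgwardt and Frongillo, 2019). I include a proof for completeness.

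**Lemma 2.** *(a) If positive weights on the walls of $U$ are consistent at every minimal face of $U$, then $U$ is solvable.*

*(b) If $s_1,\dots,s_m$ satisfy (2) with positive weights at all walls, then $C_i=\{x\in Q:s_i(x)=\max_js_j(x)\}$ for all $i$.*

*Proof.* (a) Let $s^\tau_i$ be the functions given by consistency at $\tau$. If $f=C_i\cap C_j$ meets $U$, let $d_{ij}$ be the sum of the right-hand sides of (2) along a path from $i$ to $j$ through walls containing $f$. Then $d_{ij}=s_i^\tau-s_j^\tau$ for every minimal $\tau\subseteq f$. Hence $d_{ij}+d_{jk}=d_{ik}$ whenever the three cells meet in $U$. That is, $(d_{ij})$ is a 1-cocycle on the nerve of the sets $C_i\cap U$.

This nerve is unchanged if $U$ is replaced by a polytope in $U$ that meets every face of $U$. The nerve theorem states that a finite union of polytopes is homotopy equivalent to their nerve (Björner, 1995). So the nerve is contractible, and $d_{ij}=s_i-s_j$ for some affine functions $s_i$. At a wall, this is (2).

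(b) Let $x\in\operatorname{int}C_i$ and $j\ne i$. A segment from $x$ to a generic point of $\operatorname{int}C_j$ passes from cell to cell by crossing walls transversally. If it passes from cell $a$ to cell $b$, then $\ell_{ab}(x)>0$. Summing (2) along the segment gives $s_i(x)>s_j(x)$.

So the closed convex set $\{x\in Q:s_i(x)=\max_js_j(x)\}$ contains $C_i$ and misses the interiors of the other cells. Its interior then meets no other cell, so the set equals $C_i$. $\square$

The main step is the following.

**Lemma 3.** *If $\operatorname{int}Q$ is not solvable, then the statistic fails the test at some $(m-1)$-tuple of points of $Q$.*

### A.1 Proof of Lemma 3

**Step 1. A minimal configuration.** Among the open convex subsets of $\operatorname{int}Q$ that are not solvable, choose $U$ with the fewest faces. Walls and minimal faces below are those of $U$.

Choose a point $x_\tau\in\tau\cap U$ for each minimal face $\tau$, in such a way that $K=\operatorname{conv}\{x_\tau\}$ is minimal under inclusion. To see that this is possible, start from any choice, with hull $K_0$, and minimize the mean width of the hull over the compact set $\prod_\tau(\tau\cap K_0)$. Mean width is continuous and strictly increasing on compact convex sets.

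The points $x_\tau$ are distinct. Call $\tau$ *outer* if $x_\tau$ is a vertex of $K$, and let $N$ be the number of outer faces. For a minimal face $\tau$, put

$$c_\tau=d-\dim\tau,\qquad \rho_\tau=\dim\operatorname{aff}(\tau\cup K)-\dim\tau .$$

Steps 2 to 5 prove that

$$N+c_\tau-\rho_\tau\le m-1\quad\text{for every minimal face }\tau.\tag{3}$$

**Step 2. The case $N=1$.** Here there is only one minimal face $\tau$, and every wall contains it. Write $c=c_\tau$. We have $c\ge2$, since otherwise there is at most one wall and $U$ is solvable. Each maximal cone of the fan at $\tau$ has at least $c$ facets, shared with distinct neighbors. So there are at least $c+1$ maximal cones.

Suppose there are exactly $c+1$. Then all of them are simplicial, and every two share a facet. Let cone $0$ have rays $r_1,\dots,r_c$. Let cone $i$ be its neighbor across the facet that omits $r_i$. Cone $i$ has one new ray $r_i'$, on the other side of that facet from $r_i$. Cones $i$ and $j$ share $c-1$ rays, so $r_i'=r_j'$. Call this common ray $r_0$, and identify each ray with a generator.

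Let $s_0=0$. For $i\ge1$, let $s_i$ be the linear function with $s_i(r_0)=1$ and $s_i(r_t)=0$ for $t\notin\{0,i\}$. Then $s_i(r_i)<0$. For distinct $i,j\in\{0,\dots,c\}$, the difference $s_i-s_j$ vanishes on the common facet and is positive at $r_j$, which lies in cone $i$. So $U$ is solvable, a contradiction.

Hence $m\ge c+2$, which is (3). In Steps 3 to 5, assume $N\ge2$.

**Step 3. Independent systems of weights.** Let $\sigma$ be outer, and let $K_\sigma=\operatorname{conv}\{x_\tau:\tau\ne\sigma\}$. Then $K_\sigma$ misses $\sigma$, since otherwise moving $x_\sigma$ into $K_\sigma$ would shrink $K$. A small open convex neighborhood of $K_\sigma$ in $U$ also misses $\sigma$. It has fewer faces than $U$, so it is solvable.

Call a wall *private to* the outer face $\sigma$ if $\sigma$ is the only minimal face it contains. Every wall that is not private to $\sigma$ meets $K_\sigma$. So there are affine functions $s_i^\sigma$ and positive weights $w^\sigma$ that satisfy (2) at all walls not private to $\sigma$. Let $R$ be the set of walls that are private to no outer face.

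*Claim: the $N$ vectors $w^\sigma|_R$ are linearly independent.*

The argument is modeled on Radon's (1921) proof of Helly's theorem. If the claim fails, there are disjoint nonempty sets $A,B$ of outer faces, and numbers $\alpha_\sigma>0$, such that

$$w^A:=\sum_{\sigma\in A}\alpha_\sigma w^\sigma\quad\text{and}\quad w^B:=\sum_{\sigma\in B}\alpha_\sigma w^\sigma\quad\text{agree on }R .$$

When $R\neq\emptyset$, this is because a linear relation among positive vectors has coefficients of both signs. When $R=\emptyset$, take two distinct singletons.

Let $w=w^B$ on the walls private to a member of $A$, and $w=w^A$ on all other walls. These weights are positive. A wall containing a minimal face $\tau$ is either in $R$ or private to $\tau$.

If $\tau\notin A$, then $w=w^A$ on all walls containing $\tau$, and the functions $\sum_{\sigma\in A}\alpha_\sigma s_i^\sigma$ show consistency at $\tau$. If $\tau\in A$, then $w=w^B$ on all those walls, and the functions $\sum_{\sigma\in B}\alpha_\sigma s_i^\sigma$ do the same. By Lemma 2(a), $U$ is solvable. This contradiction proves the claim.

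**Step 4. A dimension count.** Fix a minimal face $\tau$ and write $c=c_\tau$. Since another minimal face exists, $c\ge\rho_\tau\ge1$. Suppose that a face $f\supseteq\tau$ and a set $\mathcal A$ of outer faces satisfy two conditions:

(i) no wall containing $f$ is private to a member of $\mathcal A$;

(ii) no cell in $I(\tau)\setminus I(f)$ has a wall in $R$.

I show that

$$|\mathcal A|\le m-c.\tag{4}$$

Choose a chain of faces $f_0\supset f_1\supset\dots\supset f_c=\tau$ in which $f_t$ has codimension $t$ and $f=f_b$ for some $b$. Let $j_0$ be the index of the cell $f_0$. For $2\le t\le c$, choose $j_t\in I(f_t)\setminus I(f_{t-1})$. The set $J=\{j_0,j_2,\dots,j_c\}$ has $c$ elements. Fix a point $z$ at which no $\ell_{ij}$ vanishes.

For $\alpha\in\mathbb R^{\mathcal A}$, put

$$s_i=\sum_{\sigma\in\mathcal A}\alpha_\sigma s_i^\sigma,\qquad w=\sum_{\sigma\in\mathcal A}\alpha_\sigma w^\sigma,\qquad \varphi_i=s_i(z)-s_{j_0}(z).$$

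Equation (2) holds, with weights of any sign, at the walls in $R$. By (i), it also holds at the walls containing $f$. At any of these walls, $\varphi_i=\varphi_j$ implies $w_{ij}=0$ and $s_i=s_j$.

It suffices to show that the linear map $\alpha\mapsto(\varphi_i)_{i\notin J}\in\mathbb R^{m-c}$ is injective. So suppose $\varphi_i=0$ for all $i\notin J$. Also $\varphi_{j_0}=0$ by definition.

I first show by induction that $\varphi_{j_t}=0$ for $2\le t\le b$. Write $j=j_t$, and choose a face $r$ of codimension two with $f_t\subseteq r\subseteq C_j$. The cells of $I(r)$ form a cycle whose walls all contain $f$. The set $I(r)\subseteq I(f_t)$ contains no $j_u$ with $u>t$. So $\varphi$ vanishes on $I(r)\setminus\{j\}$, by the induction hypothesis.

Going around the cycle while avoiding $j$ gives $s_a=s_{a'}$ for the two neighbors $a,a'$ of $j$. Thus $w_{ja}\ell_{ja}=w_{ja'}\ell_{ja'}$. The functions $\ell_{ja}$ and $\ell_{ja'}$ define distinct facets of $C_j$, so they are linearly independent. Hence $w_{ja}=0$ and $\varphi_j=\varphi_a=0$.

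The remaining indices $j_t$, with $t>b$, lie in $I(\tau)\setminus I(f)$. By (ii), their cells have no wall in $R$. So $\varphi_i=\varphi_j=0$ for every wall $ij\in R$, and therefore $w|_R=0$. By Step 3, $\alpha=0$. This proves (4).

**Step 5. Proof of (3).** There are three cases.

*Case 1: $\tau$ is not outer.* Take $f=\tau$, and let $\mathcal A$ consist of all outer faces. Conditions (i) and (ii) hold, so $N\le m-c$. Since $\rho_\tau\ge1$, (3) follows.

*Case 2: $\tau$ is outer and $\rho_\tau\ge2$.* Take $f=\tau$, and let $\mathcal A$ consist of the outer faces other than $\tau$. Then $N-1\le m-c$, and (3) follows.

*Case 3: $\tau$ is outer and $\rho_\tau=1$.* Now $\operatorname{aff}\tau$ is a hyperplane in $\operatorname{aff}(\tau\cup K)$. The convex set $K_\tau\subseteq U$ misses this hyperplane. So all points $x_{\tau'}$ with $\tau'\ne\tau$ lie in the same open half $H$ of $\operatorname{aff}(\tau\cup K)$.

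Fix a minimal face $\tau_1\ne\tau$. Let $f$ be the face whose relative interior contains an initial piece of the open segment $(x_\tau,x_{\tau_1})$. Then $f\supseteq\tau$. Let $\mathcal A$ consist of all outer faces.

To check (i), let $y$ be the last point of $[x_\tau,x_{\tau_1}]$ in $f$. If $y=x_{\tau_1}$, then $f\supseteq\tau_1$. Otherwise $y$ lies in a proper face $f'$ of $f$, because the segment lies in $\operatorname{aff}f$. The face $f'$ meets $U$. It does not contain $x_\tau$, because $[x_\tau,y]$ meets $\operatorname{relint}f$. In both cases $f$ contains a minimal face other than $\tau$. So every wall containing $f$ contains two minimal faces and is in $R$.

To check (ii), let a cell $i\in I(\tau)$ have a wall in $R$. That wall is not private to $\tau$, so it contains a minimal face $\tau'\ne\tau$. Then $C_i$ contains $\operatorname{conv}(\tau\cup\{x_{\tau'}\})$, and hence all points of $H$ close enough to $x_\tau$. So $C_i$ meets $\operatorname{relint}f$, which gives $i\in I(f)$.

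By (4), $N\le m-c$, which is (3).

**Step 6. The failing tuple.** Now let $N\ge1$ be arbitrary. By (3), $m-1-N\ge c_\tau-\rho_\tau\ge0$ for every minimal $\tau$. Add $m-1-N$ generic points of $U$ to the $N$ vertices of $K$. The resulting $m-1$ points, together with any one minimal face, affinely span $\mathbb R^d$.

Dilate these points about their barycenter by a factor slightly above one. This gives points $p_1,\dots,p_{m-1}\in U$ with the same affine hull. Each $x_\tau$ now equals $\pi(\lambda^\tau)$ for some $\lambda^\tau$ in the relative interior of $\Lambda_{m-1}$.

Suppose the statistic passes the test at this tuple, with functions $g_i$. Fix a minimal face $\tau$. Let $P:\mathbb R^d\to\mathbb R^{c_\tau}$ be an affine surjection with zero set $\operatorname{aff}\tau$. By the spanning property, $P\circ\pi$ maps neighborhoods of $\lambda^\tau$ onto neighborhoods of $0$. Near $\lambda^\tau$, the sets $\pi^{-1}(C_i)$ are the inverse images under $P\circ\pi$ of the maximal cones of the fan at $\tau$.

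Let $ij$ be a wall containing $\tau$. It follows that $g_i-g_j$ vanishes on a nonempty relatively open part of the hyperplane $\{\ell_{ij}\circ\pi=0\}$. It is positive on the nonempty set $\pi^{-1}(\operatorname{int}C_i)$. Hence

$$g_i-g_j=w_{ij}\,\ell_{ij}\circ\pi\quad\text{with }w_{ij}>0 .$$

This identity determines $w_{ij}$, so the weight does not depend on $\tau$.

Sum the functions $w_{ij}\ell_{ij}$ along any closed path of walls containing $\tau$. The sum is a linear function of $P$, and its composition with $\pi$ is zero. Since the image of $P\circ\pi$ contains a neighborhood of $0$, the sum is zero. So the weights are consistent at $\tau$. This holds for every minimal face, and Lemma 2(a) makes $U$ solvable, a contradiction. $\square$

### A.2 Proof of Theorem 1

**Only if part.** The mixture tests are necessary, as noted in Section 2. The expected scores of a bounded rule are continuous, so the level sets are closed.

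**If part.** By Lemma 3, $\operatorname{int}Q$ is solvable for every $Q\in\mathcal Q$. It remains to pass from polytopes to $\Delta\Omega$.

**Step 1.** Let $\Sigma(Q)$ be the finite-dimensional space of tuples $(s_1,\dots,s_m)$ of affine functions on $Q$ such that $s_1=0$ and $s_i=s_j$ on $C_i\cap C_j$ for all $i,j$. At a wall $ij$ we have $\ell_{ij}(p_{ij})>0$, because $p_{ij}$ lies in $C_i$ and off the facet $C_i\cap C_j$. So each tuple in $\Sigma(Q)$ satisfies (2) with the real weights

$$w_{ij}=\frac{(s_i-s_j)(p_{ij})}{\ell_{ij}(p_{ij})}.\tag{5}$$

The cells are connected through walls, so a tuple is determined by its values at the points $p_{ij}$. Hence the restriction map $\Sigma(Q')\to\Sigma(Q)$ is injective whenever $Q\subseteq Q'$ in $\mathcal Q$.

Choose $Q_1\in\mathcal Q$ to minimize $\dim\Sigma(Q_1)$. Restriction to $Q_1$ is then bijective for every $Q\supseteq Q_1$. Take a solution of (2) on $Q_1$ with positive weights and with $s_1=0$. By Lemma 2(b), it belongs to $\Sigma(Q_1)$, and $(s_i-s_j)(p_{ij})>0$ for all $i\ne j$.

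By (5), its unique extension to any $Q\supseteq Q_1$ has positive weights, so Lemma 2(b) applies on $Q$. By uniqueness, these extensions agree with one another. They define affine functions on $\Delta\Omega$ such that

$$F(i)=\{p:s_i(p)=\max_js_j(p)\}.$$

**Step 2.** If $\Omega$ is finite, the $s_i$ are bounded. In general, choose $y$ in the interior of cell $i$ of $Q_1$. The other level sets are closed and miss $y$. So there is $\epsilon>0$ such that $(1-\epsilon)y+\epsilon p\in F(i)$ for all $p\in\Delta\Omega$. This gives

$$(s_i-s_j)(p)\ge-\frac{1-\epsilon}{\epsilon}\,(s_i-s_j)(y)\quad\text{for all }p\text{ and }j.$$

Thus every difference $s_i-s_j$ is bounded below. As $s_1=0$, every $s_i$ is bounded. By admissibility, $s_i$ is the expectation of a bounded function $S(i,\cdot)$, and $S$ is strictly proper. $\square$

## B Proofs of Section 4

I use the following result.

**Moore's theorem** (Moore, 1925). *Partition the sphere $S^2$ into at least two compact connected sets, none of which separates $S^2$. Suppose that, for every closed set, the union of the parts that meet it is closed. Then the quotient space is homeomorphic to $S^2$.*

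**Lemma 4.** *Let $T$ be a Hausdorff space that contains no disc, and let $\Gamma:\Delta\Omega\to T$ be continuous with convex level sets. Then, for all $p,q,r\in\Delta\Omega$,*

$$\Gamma([p,q])\subseteq\Gamma([p,r])\cup\Gamma([r,q]).$$

*Proof.* Let $D\subset\mathbb R^2$ be a triangle with corners $a,b,c$. Let $\gamma:D\to T$ be the composition of $\Gamma$ with the affine map that sends $a,b,c$ to $p,q,r$. The fibers of $\gamma$ are compact and convex.

Partition $S^2=\mathbb R^2\cup\{\infty\}$ into these fibers and the single points outside $D$. The parts that meet a closed set $E$ have union $E\cup\gamma^{-1}(\gamma(E\cap D))$. This set is closed because $T$ is Hausdorff. By Moore's theorem, the quotient is a sphere. The image of $D$ in the quotient is compact, and $\gamma$ induces a continuous injection of it into $T$. This injection is therefore an embedding.

The set $D\setminus\gamma^{-1}(\gamma(\partial D))$ is open in the plane and is a union of fibers. If it were nonempty, its image would be a nonempty open subset of the quotient sphere, and $T$ would contain a disc. Hence $\gamma(D)=\gamma(\partial D)$.

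Now fix $x\in(a,b)$. Divide $\partial D$ into the arcs $E_1=[a,x]$, $E_2=[x,b]$ and $E_3=[b,c]\cup[c,a]$. The closed sets $A_i=\gamma^{-1}(\gamma(E_i))$ cover $D$, and $A_i\supseteq E_i$.

These three sets have a common point, by a standard argument. If they had none, the distances to $A_1,A_2,A_3$, normalized to sum to one, would map $D$ continuously into the boundary of $\Lambda_3$. Each $E_i$ would be sent into the side $\{\lambda_i=0\}$, so the map would have degree $\pm1$ on $\partial D$. This is impossible for a map that extends over $D$.

Let $y$ be a common point. The value $\gamma(y)$ is taken on both $[a,x]$ and $[x,b]$, so it equals $\gamma(x)$ by convexity. It is also taken on $E_3$. This proves the lemma. $\square$

### B.1 Proof of Theorem 3

**Part (1) ⇒ (2).** Convexity is necessary by Section 2. Assume that the level sets are convex.

The construction follows a familiar pattern. Level sets are separated by linear functionals, as in Lambert (2012) and Steinwart et al. (2014). Elementary scores are then summed, as in Schervish (1989) and Ehm et al. (2016). Lemma 4 takes the place of the order on the real line.

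**Step 1.** Let $\Gamma(p)\ne\Gamma(q)$. The segment $[p,q]$ is connected, so it is not covered by two disjoint closed level sets. It therefore meets a third level set $F(\theta)$. Put

$$B=\{r:[p,r]\cap F(\theta)=\emptyset\},\qquad B'=\{r:[q,r]\cap F(\theta)=\emptyset\}.$$

Both sets are open in $\Delta\Omega$, since segments are compact and $F(\theta)$ is closed. We have $p\in B$ and $q\in B'$. By Lemma 4, $B\cap B'=\emptyset$. Lemma 4 also gives, for every $r\in B$,

$$r'\in B\iff[r,r']\cap F(\theta)=\emptyset .\tag{6}$$

By (6), $B$ is convex and is a union of level sets. Its complement is convex as well. Indeed, suppose $r,r'\notin B$ and $x\in[r,r']\cap B$. By (6), both $[x,r]$ and $[x,r']$ meet $F(\theta)$. Then $x\in F(\theta)$ by convexity, which contradicts $x\in B$.

**Step 2.** I show that $B=\{L>0\}$ for a bounded affine function $L$. By openness, there is $\epsilon\in(0,1)$ such that

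$$(1-\delta)p+\delta r\in B\quad\text{and}\quad(1-\delta)q+\delta r\in B'\qquad\text{for all }r\in\Delta\Omega,\ 0\le\delta\le\epsilon.\tag{7}$$

In the linear span of $\Delta\Omega$, consider the convex cone

$$\mathcal K=\{\alpha r-\alpha' r':\alpha,\alpha'>0,\ r\in B,\ r'\in\Delta\Omega\setminus B\}.$$

It does not contain $0$, as comparing total masses shows. Every vector of the span is a difference of nonnegative multiples of distributions. So, by (7), $p-q$ is an algebraic interior point of $\mathcal K$.

The Hahn–Banach theorem gives a linear functional $L$ with $L\ge0$ on $\mathcal K$ and $L(p)>L(q)$. Letting $\alpha'$ or $\alpha$ tend to zero shows that $L\ge0$ on $B$ and $L\le0$ on $\Delta\Omega\setminus B$. By (7), for all $r\in\Delta\Omega$,

$$-\frac{1-\epsilon}{\epsilon}L(p)\le L(r)\le-\frac{1-\epsilon}{\epsilon}L(q).$$

So $L$ is bounded on $\Delta\Omega$. Moreover, $L(q)<(1-\epsilon)L(q)+\epsilon L(p)\le0$. If $r\in B$, then $(1-\delta)r+\delta q\in B$ for small $\delta>0$, and this forces $L(r)>0$. Hence $B=\{L>0\}$.

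**Step 3.** The open sets $B\times B'$ cover the set of pairs $(p,q)$ with $\Gamma(p)\ne\Gamma(q)$. Since $\Delta\Omega$ is a separable metric space, countably many of them, $B_n\times B_n'$, already do.

By admissibility, and after rescaling, $B_n=\{p:\int f_n\,\mathrm dp>0\}$ for a measurable $f_n$ with $|f_n|\le1$. Define the bounded scoring rule

$$S(\theta,\omega)=\sum_{n\ge1}2^{-n}\,\mathbb 1\{F(\theta)\subseteq B_n\}\,f_n(\omega).$$

Under $p$, the true prediction collects exactly the terms with positive expectation, so it is optimal. Let $\Gamma(q)$ be a false prediction, and choose $n$ with $(p,q)\in B_n\times B_n'$. That prediction loses term $n$, whose expectation is positive. So $S$ is strictly proper.

**Part (2) ⇒ (3).** Take $k=2$.

**Part (3) ⇒ (1).** If $T$ contains a disc, Proposition 1 with $n=k+1$ contradicts statement (3). $\square$

### B.2 Proof of Proposition 1

**Step 1. The statistic.** Index the states modulo $n$. Let $v_i\in\mathbb R^2$ be the unit vector at angle $2\pi i/n$. Put $\Pi=\operatorname{conv}\{v_i\}$ and $M(p)=\sum_ip(i)v_i$. Let $\delta=\frac12(1-\cos\frac{2\pi}n)$, and let $O_i$ be the open ball of radius $\delta$ about $v_i$. Taking the inner product with $v_i$ shows that

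$$M(p)\in O_i\ \Longrightarrow\ p(i)>\tfrac12.\tag{8}$$

Let $u_i=(1-\delta/2)v_i$, which lies in $O_i\cap\operatorname{int}\Pi$. Let $b_i$ be the affine function with $b_i(u_i)=b_i(u_{i+1})=0$ and $b_i(0)=-1$. It is negative at all the other $u_j$. For $0\le\beta<1$ and $\kappa>0$, define the segments

$$I_i^\beta=\{(1-t)u_i+tu_{i+1}:\beta\le t\le1+\kappa\}.$$

Call the part with $t\ge1$ the *overhang* of $I_i^\beta$. Fix $\kappa$ so small that this overhang lies in $O_{i+1}\cap\Pi$, and that $b_j<0$ on it for $j\notin\{i,i+1\}$. Then, for $\beta>0$,

$$b_j<0\text{ on }I_i^\beta\ \text{ for }j\notin\{i,i+1\},\qquad b_{i+1}<0\text{ on }I_i^\beta\text{ outside its overhang}.\tag{9}$$

Since $b_j=0$ on $I_j^\beta$ and $n\ge3$, the segments are pairwise disjoint.

Collapse each segment to a point in $\mathbb R^2\cup\{\infty\}$. By Moore's theorem the result is a sphere, in which the image of $\Pi$ is a compact proper subset. So there is a continuous map $h$ from $\Pi$ into a closed disc whose fibers are the segments $I_i^\beta$ and the remaining single points. The statistic $\Gamma_\beta=h\circ M$ is continuous and has convex level sets.

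**Step 2. For small $\beta>0$, no strictly proper rule exists.** Suppose that such rules exist along a sequence $\beta\downarrow0$. Let $d_i^\beta$ be the expected score of the value $h(I_i^\beta)$ minus that of $h(I_{i+1}^\beta)$. This affine function is positive on $M^{-1}(I_i^\beta)$ and negative on $M^{-1}(I_{i+1}^\beta)$. Also $\sum_id_i^\beta=0$.

Normalize the tuples $(d_i^\beta)_i$ to have norm one and pass to a convergent subsequence. The limit $(d_i)_i$ is nonzero and sums to zero. The sets $M^{-1}(I_i^\beta)$ increase to a dense subset of $M^{-1}(I_i^0)$. Therefore

$$d_i\ge0\text{ on }M^{-1}(I_i^0),\qquad d_i\le0\text{ on }M^{-1}(I_{i+1}^0).$$

Choose $p$ with full support and $M(p)=u_{i+1}$. It belongs to both sets, so $d_i(p)=0$. The set $M^{-1}(I_i^0)$ contains a neighborhood of $p$ in the hyperplane $\{b_i\circ M=0\}$, so $d_i$ vanishes on that hyperplane. Hence $d_i=w_i\,b_i\circ M$ for some real $w_i$.

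Since $u_{i+2}\in I_{i+1}^0$ and $b_i(u_{i+2})<0$, we have $w_i\ge0$. Evaluating $\sum_id_i=0$ at the uniform distribution gives $\sum_iw_i=0$. So all the $d_i$ vanish, a contradiction. Fix a $\beta>0$ for which no strictly proper rule exists.

**Step 3. The test of order $n-1$ is passed.** Take $n-1$ distributions, and let $Z$ be the image under $M$ of their convex hull. By diagonal dominance, as in the proof of Theorem 2, some state has probability at most $\frac12$ under all their mixtures. By symmetry, let it be state $0$. By (8), $Z$ misses $O_0$, and so it misses the overhang of $I_{n-1}^\beta$.

Put $J_i=I_i^\beta\cap Z$ for $0\le i\le n-1$. By (9), $b_i<0$ on $J_j$ whenever $i<j$. These sets are compact, so there is $\epsilon>0$ with $b_i+\epsilon<0$ on $J_j$ whenever $i<j$. Define $s_i=-\sum_{0\le t<i}\zeta^t(b_t+\epsilon)$, where $\zeta>0$. For $i<j$,

$$s_i-s_j=\sum_{i\le t<j}\zeta^t(b_t+\epsilon).$$

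On $J_j$, every term is negative. On $J_i$, the first term equals $\zeta^i\epsilon$ and dominates when $\zeta$ is small. For such $\zeta$, we have $s_i>s_j$ on $J_i$ for all $j\ne i$.

For each nonempty $J_i$, with endpoints $y,y'$ (possibly equal), let

$$\psi_i(x)=\big(|x-y|+|x-y'|-|y-y'|\big)^2 .$$

This function is convex and vanishes exactly on $J_i$. It is the square of a nonnegative convex function, so it can be affine on a segment only if it is constant there. Its positive level sets are ellipses. Hence it is not affine on any nondegenerate segment disjoint from $J_i$.

Let $G=\max_i(s_i+\eta\psi_i)$, where the maximum is over the nonempty $J_i$. Take $\eta>0$ small enough that $G=s_i$ on $J_i$. If all the $J_i$ are empty, let $G(x)=|x|^2$.

The function $G$ is convex on $\mathbb R^2$. Any nondegenerate segment on which $G$ is affine lies in $\bigcup_iJ_i$. Otherwise it would have a subsegment, disjoint from that union, on which a single term attains the maximum and is affine. Consequently, the set on which an affine minorant of $G$ touches $G$, being convex, is a single point or lies in one $J_i$.

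When $J_i\neq\emptyset$, assign to the value $h(I_i^\beta)$ the minorant $s_i$. It touches $G$ exactly on $J_i$. For $x\in Z\setminus\bigcup_iJ_i$, assign to the value $h(x)$ an affine minorant that touches $G$ at $x$. It touches $G$ nowhere else. At each point of $Z$, the function assigned to the true value equals $G$, and all the others are strictly smaller. Composing these functions with $M\circ\pi$ gives the functions required by Definition 1. $\square$
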